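# Robust Independent Sets in Tractable Systems: A Cube-Root Threshold and the Stability of 1-Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

An independent set is $\alpha$-robust if, for every $p$, its $p$ heaviest elements weigh at least $\alpha$ times as much as any independent set of size at most $p$. Fujita, Kobayashi, and Makino [6] proved that one maximum-weight computation finds a 1-robust set in any independence system that has one.

We study how far this extends in *tractable* systems of rank $n$, where maximum-weight independent sets can be computed in polynomial time. The best robustness can be approximated within a factor of $n^{-1/3}$, and a factor of $n^{-1/3+\epsilon}$ is NP-hard. The $k$-th power algorithms reach only the order $n^{-1/2}$. If a $(1-\delta)$-robust set exists and $\delta\le 1/3$, we find a set of robustness at least $\max\{n^{-\delta}/4,\ 1-25(\delta\ln n)^{2/3}\}$. Unless P = NP, the exponent $\delta$ is asymptotically optimal as $\delta\to0$, and the loss $(\delta\ln n)^{2/3}$ is optimal up to an absolute constant factor when $\delta\ln n$ is a constant in $(0,1]$. The hard systems are built from error-correcting codes. For bipartite matchings, we show that increasing reweightings cannot guarantee a loss of $o(\delta^{2/3})$, and that guaranteeing a loss of $O(\delta)$ for all $\delta$ is NP-hard.

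## 1 Introduction

Consider an independence system $(E,\mathcal I)$ with nonnegative weights $w$, and let $n$ be its rank, the largest size of an independent set. Write $\mathrm{opt}_p$ for the maximum weight of an independent set with at most $p$ elements. An independent set is *$\alpha$-robust* if its $p$ heaviest elements weigh at least $\alpha\cdot\mathrm{opt}_p$ for every $p$. Let $\alpha^*$ be the largest $\alpha$ for which such a set exists.

The standard tool is the *$k$-th power algorithm*, which maximizes the sum of the $k$-th powers of the weights. With $k=2$ its output is $\frac1{\sqrt2}$-robust for matchings (Hassin and Rubinstein [9]) and for matroid intersection (Fujita, Kobayashi, and Makino [6]). Kakimura and Makino [10] extended this to $\frac1{\sqrt\mu}$ for every system, where $\mu\le n$ is the exchangeability. For knapsack systems, $\alpha^*$ has a fully polynomial approximation scheme [11]. Randomized robustness, a different objective, is studied in [13, 14, 15].

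Two further results of [6] are our starting point. For large $k$, the $k$-th power algorithm finds a 1-robust set in *any* system that has one [6, Theorem 5.1]. On the other hand, there are graphs with $\alpha^*$ arbitrarily close to 1 on which no $k$ gives much more than $\frac1{\sqrt2}$ [6, Theorem 5.2]. That paper ends by asking whether other algorithms approximate the most robust matching better. We take up this question in the generality of its Theorem 5.1. If all we know is how to find maximum-weight independent sets, how well can we approximate $\alpha^*$? And what remains of that theorem when $\alpha^*\ge1-\delta$?

Our answers are as follows (Theorems 3.1 and 4.1). Here $c$ and $\epsilon>0$ are constants, and $n$ is large.

| Promise | Robustness found in polynomial time | NP-hard to exceed |
|---|---|---|
| none | $\alpha^*n^{-1/3}$ | $\alpha^*n^{-1/3+\epsilon}$ |
| $\alpha^*\ge1-\delta$, constant $0<\delta\le\frac13$ | $\frac14n^{-\delta}$ | $n^{-\delta/(1+3\sqrt\delta)^2}$ |
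| $\alpha^*\ge1-\frac c{\ln n}$, $c\ge c_0(\epsilon)$ | $\frac14\mathrm e^{-c}$ | $\mathrm e^{-(1-\epsilon)c}$ |
| $\alpha^*\ge1-\frac c{\ln n}$, $0<c\le1$ | $1-25c^{2/3}$ | $1-\frac1{320}c^{2/3}$ |

Thus the approximation exponent is exactly $1/3$, unless P = NP. To our knowledge, the best previous ratio in terms of the rank was the $n^{-1/2}$ implied by [10]. Moreover, the promise $\alpha^*\ge1-\delta$ yields a $(1-o(1))$-robust set when $\delta=o(1/\log n)$, and this range cannot be enlarged to any constant multiple of $1/\log n$. The lower bounds also hold unconditionally for algorithms that access the system only through a maximum-weight oracle.

Buchheim [3] proved oracle lower bounds for robust optimization with freely chosen cost scenarios. Our objectives all come from a single weight function, and this restriction is what determines the exponents. To obtain NP-hardness we hide solutions with list-decodable codes, an idea of Dobzinski and Vondrák [5]. We use the codes of Parvaresh and Vardy [17].

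These hard systems are neither matchings nor matroid intersections, so the table does not settle the question of [6] for graphs. For bipartite graphs we prove two separate lower bounds (Theorem 5.3). A loss of order $\delta^{2/3}$ persists when the $k$-th power is replaced by any strictly increasing function tailored to the instance. It is also NP-hard to approximate $1-\alpha^*$ within any constant factor, which is a gap version of [6, Theorem 4.2].

Section 2 restates robustness in terms of weight thresholds. Section 3 gives the algorithm, and Section 4 the lower bounds. Section 5 treats reweighting and bipartite matchings. The coding argument needed in Section 4 is deferred to Section 6.

## 2 Preliminaries

An *independence system* $(E,\mathcal I)$ consists of a finite set $E$ and a nonempty family $\mathcal I\subseteq2^E$ closed under taking subsets. We assume that singletons are independent, that $n\ge2$, and that $w:E\to\mathbb Q_+$ is not identically zero. Let $J_{(p)}$ consist of the $\min\{p,|J|\}$ heaviest elements of $J$, and put
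$$\mathrm{rob}(J)=\min_{p\ge1}\frac{w(J_{(p)})}{\mathrm{opt}_p},\qquad W=\mathrm{opt}_n.$$

A *maximum-weight oracle* receives any $u\in\mathbb Q_+^E$ and returns an $I\in\mathcal I$ maximizing $u(I)$. A class of systems, each given by a description that lists $E$, is *tractable* if one polynomial-time algorithm implements this oracle for all its members.

Let $\mathcal P$ be the convex hull of the incidence vectors of independent sets. By the equivalence of optimization and separation [7], the oracle lets us do two things in polynomial time. We can solve linear programs over $\mathcal P$ with additional explicit constraints, and we can write a rational point of $\mathcal P$ as a convex combination of vertices.

For $t\ge0$ and $x_+=\max\{x,0\}$, define
$$S_J(t)=\sum_{e\in J}(w(e)-t)_+,\qquad \nu(t)=\max_{I\in\mathcal I}S_I(t),\qquad R_J(t)=\nu(t)-S_J(t).$$
The functions $S_J$ and $\nu$ are convex and nonincreasing. We use the standard identities (see, e.g., [16])
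$$w(J_{(p)})=\min_{t\ge0}\,(pt+S_J(t)),\qquad S_J(t)=\max_{p\ge0}\,(w(J_{(p)})-pt).\tag{1}$$
For $p\ge1$, the minimum is attained at the $p$-th largest weight in $J$, or at 0 if $|J|<p$.

It follows that $\nu(t)=\max_p(\mathrm{opt}_p-pt)$. Hence the least concave majorant of the values $\mathrm{opt}_p$ is
$$B(p)=\min_{t\ge0}\,(pt+\nu(t))=\max\{w\cdot x\mid x\in\mathcal P,\ x(E)\le p\}\qquad(p\in\mathbb R_+).$$
This function is computable in polynomial time. It is nondecreasing and piecewise linear, with breakpoints in $\{1,\dots,n\}$. Also $B(p)=p\cdot\mathrm{opt}_1$ on $[0,1]$, $B(p)=W$ for $p\ge n$, and $B(p)/p$ is nonincreasing. We always have $pt+\nu(t)\ge B(p)$, and we call $(t,p)$ *tight* when equality holds.

**Lemma 2.1.** *For $J\in\mathcal I$ and $0<\alpha\le1$, the following are equivalent: (i) $J$ is $\alpha$-robust; (ii) $S_J(t)\ge\alpha\nu(t/\alpha)$ for all $t\ge0$; (iii) $w(J_{(p)})\ge\alpha B(p)$ for all integers $p\ge1$.*

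*Proof.* By (1), (i) gives $S_J(t)\ge\max_p(\alpha\,\mathrm{opt}_p-pt)=\alpha\nu(t/\alpha)$. Likewise, (ii) gives $w(J_{(p)})\ge\min_t(pt+\alpha\nu(t/\alpha))=\alpha B(p)$. Finally, $B(p)\ge\mathrm{opt}_p$. □

In particular, $\mathrm{rob}(J)$ can be computed in polynomial time with the oracle.

## 3 Finding Robust Independent Sets

**Theorem 3.1.** *Given a maximum-weight oracle, one can find in polynomial time an independent set $J$ such that*

*(a) $\mathrm{rob}(J)\ge((\alpha^*)^2/n)^{1/3}\ge\alpha^*n^{-1/3}$.*

*If a rational $\delta\in[0,1)$ with $\alpha^*\ge1-\delta$ is also given, then in addition*

*(b) $\mathrm{rob}(J)\ge\frac14n^{-\delta}$, provided that $\delta\le\frac13$;*

*(c) $\mathrm{rob}(J)\ge1-25(\delta\ln n)^{2/3}$.*

Put $\alpha=1-\delta$ and consider the constraints
$$\sum_{e\in E}(w(e)-t)_+\,x_e\ge\alpha\nu(t/\alpha)\qquad(t\ge0).\tag{2}$$
It suffices to impose them for $t\in\{0\}\cup\{w(e)\mid e\in E\}$. Between these values the left side is affine and the right side is convex, and beyond them both sides vanish.

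> **Algorithm**
>
> **Step 1.** For each $e\in E$, find a maximum-weight independent set $J_e$ containing $e$, by giving $e$ a large weight.
>
> **Step 2.** For each breakpoint $p$ of $B$, find $I_p\in\mathcal I$ with $|I_p|=p$ and $w(I_p)=B(p)$.
>
> **Step 3.** If $\delta$ is given, then for each $e\in E$ look for $x\in\mathcal P$ satisfying (2) and $x_e=1$. Decompose each point found into independent sets.
>
> **Step 4.** Output the most robust set obtained.

In Step 2, choose $t$ strictly between the two slopes of $B$ at $p$, maximize $S_I(t)$, and discard the elements of weight at most $t$. The resulting set has $\nu(t)=w(I)-|I|t\le B(|I|)-|I|t$. Since $(t,p)$ is the only tight pair with this $t$, the set is as required.

Let $M$ be an $\alpha^*$-robust set and $e$ its heaviest element. By Lemma 2.1, Step 3 succeeds for this $e$. We regard the decomposition as a random independent set $X$, which always contains $e$. Since $\alpha\nu(t/\alpha)\ge\alpha B(p)-pt$, (2) gives
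$$\mathbf E[R_X(t)]\le\delta B(p)\qquad\text{for every tight pair }(t,p).\tag{3}$$
In the analysis we scale $w$ so that $\mathrm{opt}_1=1$.

### 3.1 The case when there is no promise

Let $\rho$ be the robustness of the output. The function $p\mapsto w((J_e)_{(p)})$ is concave and nondecreasing, so its ratio to $B(p)$ is minimized at a breakpoint $p$ of $B$. Put $b=B(p)$. From $w(e)\ge\alpha^*$ and $w(J_e)\ge w(M)\ge\alpha^*W$ we get
$$\rho\ge\frac{\alpha^*}b,\qquad\rho\ge\frac{\alpha^*pW}{nb}.$$
For $q\le p$, the $q$ heaviest elements of $I_p$ weigh at least $qb/p$, and $\mathrm{opt}_q\le q$. For $q\ge p$ they weigh $b$, and $\mathrm{opt}_q\le W$. As $b\le p$ and $b\le W$, this yields
$$\rho\ge\min\Big\{\frac bp,\frac bW\Big\}\ge\frac{b^2}{pW}.$$
The product of the three bounds is $\rho^3\ge(\alpha^*)^2/n$, which proves (a).

### 3.2 The case when $\delta\le\frac13$

Put $\rho=\frac14n^{-\delta}$, and suppose that every value of $X$ has robustness less than $\rho$. The function $\Lambda(t)=\nu(t)/t$ decreases continuously from $\infty$ to 0 on $(0,1]$. Let $t_0=\rho W/n$, so that $\Lambda(t_0)\le n/\rho$, and define $t_1$ by $\Lambda(t_1)=\alpha/\rho$.

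Fix a value of $X$. There is $p\le n$ with $w(X_{(p)})<\rho b$, where $b=\mathrm{opt}_p$. We have $pW/n\le b\le p$, and $e\in X$ implies $b>\alpha/\rho$.

Let $t\in[\rho b/p,\ b/(2p)]$. Fewer than $p$ elements of $X$ are heavier than $t$, so $S_X(t)<\rho b$. On the other hand, $\nu(t)\ge b-pt\ge b/2$, and thus $\Lambda(t)\ge p>\alpha/\rho$. Hence this interval lies in $[t_0,t_1]$, and
$$\int_{t_0}^{t_1}\frac{R_X(t)}{t\,\nu(t)}\,dt\ \ge\ (1-2\rho)\ln\frac1{2\rho}\ \ge\ \delta\ln n+\ln2-\frac1{\mathrm e}.$$
The last step uses $x\ln(1/x)\le1/\mathrm e$.

Wherever $\nu$ is differentiable, the pair $(t,-\nu'(t))$ is tight. By (3), the expectation of the integrand is at most $\delta(\nu-t\nu')/(t\nu)=-\delta(\ln\Lambda)'$. So the expectation of the integral is at most
$$\delta\ln\frac{\Lambda(t_0)}{\Lambda(t_1)}\le\delta\ln\frac n\alpha\le\delta\ln n+\frac13\ln\frac32.$$
This contradicts $\frac13\ln\frac32<\ln2-\frac1{\mathrm e}$, and (b) follows.

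### 3.3 The case when $\delta\ln n$ is small

Let $\Gamma$ be the set of tight pairs in $[0,1]\times[1,n]$. It is compact, and every $t\in[0,1]$ occurs in it. By the concavity of $B$, any two of its points satisfy $(t-t')(p-p')\le0$. For $J\in\mathcal I$, put
$$\Delta(J)=\max_{(t,p)\in\Gamma}\frac{R_J(t)}{B(p)}.$$

**Lemma 3.2.** *Every $J\in\mathcal I$ satisfies*
$$1-\mathrm{rob}(J)\le\Delta(J)+\int_1^n\frac{R_J(B'(p))}{B(p)}\,\frac{dp}p.$$

*Proof.* Fix $q\in\{1,\dots,n\}$. By (1), $w(J_{(q)})=qs+S_J(s)$ for some $s\in[0,1]$. Choose $r$ with $(s,r)\in\Gamma$. If $r\le q$, then $B(q)-w(J_{(q)})\le R_J(s)\le\Delta(J)B(q)$, as required.

If $r>q$, let $D(p)=(B(p)-S_J(s))/p-s$, so that $D(r)=R_J(s)/r$. At a non-breakpoint $p<r$, the slope $t=B'(p)$ is at least $s$ and $(t,p)$ is tight. Hence
$$-D'(p)=\frac{\nu(t)-S_J(s)}{p^2}\le\frac{R_J(t)}{p^2}.$$
Integration gives
$$\frac{B(q)-w(J_{(q)})}q=D(q)\le\frac{R_J(s)}r+\int_q^r\frac{R_J(B'(p))}{p^2}\,dp.$$
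Now multiply by $q/B(q)$, which is at most $p/B(p)$ for all $p\ge q$. □

**Lemma 3.3.** *For $0<\eta\le\frac12$, there is a list of at most $(4\ln n)/\eta$ pairs $(t_i,p_i)\in\Gamma$ such that every $J\in\mathcal I$ satisfies*
$$\Delta(J)\le8\eta^2+4\sum_i\frac{R_J(t_i)}{B(p_i)}.$$

*Proof.* On $\Gamma$, the quantity $\ln p-\ln(t+1/n)$ stays in an interval of length $\ln(n(n+1))\le3\ln n$. Cover this interval by at most $(4\ln n)/\eta$ closed intervals of length $\eta$.

Consider the part of $\Gamma$ belonging to one of them. Let $(t',p')$ and $(t'',p'')$ be its ends, with $t'\ge t''$ and $p'\le p''$. Then $p''\le(1+2\eta)p'\le2p'$ and $t'-t''\le\eta(t'+1/n)$. Both $p't'$ and $p'/n$ are at most $B(p')$, so
$$(p''-p')(t'-t'')\le4\eta^2B(p').$$

Put $\ell(t)=B(p')-p't$. Each $t\in[t'',t']$ is tight with some $p\in[p',p'']$, and $B(p)\le B(p')+(p-p')t'$. Therefore
$$\ell(t)\le\nu(t)\le\ell(t)+(p-p')(t'-t)\le\ell(t)+4\eta^2B(p').$$
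So on $[t'',t']$ the concave function $G=\ell+4\eta^2B(p')-S_J$ satisfies
$$0\le R_J\le G\le R_J+4\eta^2B(p').$$
A nonnegative concave function on an interval is at most twice its value at the midpoint. Let $t_i$ be the midpoint of $[t'',t']$, and choose $p_i\in[p',p'']$ tight with it. Since $B(p_i)\le2B(p')$, every $(t,p)$ in this part satisfies
$$\frac{R_J(t)}{B(p)}\le\frac{2G(t_i)}{B(p')}\le8\eta^2+\frac{4R_J(t_i)}{B(p_i)}.\qquad\square$$

Put $c=\delta\ln n$. The two lemmas and (3) give
$$\mathbf E[1-\mathrm{rob}(X)]\le8\eta^2+16c/\eta+c.$$
If $0<c\le\frac18$, the choice $\eta=c^{1/3}$ bounds this by $25c^{2/3}$. If $c=0$, let $\eta\to0$. If $c>\frac18$, statement (c) is vacuous. This completes the proof of Theorem 3.1.

## 4 Complexity of Robustness in Tractable Systems

We consider the following promise problem, where $\alpha$ and $\rho$ may depend on the rank $n$.

> **GAP$(\alpha,\rho)$**
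>
> **Instance:** A weighted independence system whose rank is large enough that $\rho<\alpha$, and in which $\alpha^*\ge\alpha$ or $\alpha^*\le\rho$.
>
> **Question:** Is $\alpha^*\ge\alpha$?

**Theorem 4.1.** *For each fixed choice of the constants, each problem below is NP-hard on some tractable class.*

*(a) GAP$(\frac12-\epsilon,\ n^{-1/3+\epsilon})$, for $0<\epsilon<\frac13$.*

*(b) GAP$(1-k^{-2},\ n^{-1/(k+2)^2})$, for an integer $k\ge2$.*

*(c) GAP$(1-\frac c{\ln n},\ \mathrm e^{-(1-\epsilon)c})$, for $0<\epsilon<1$ and $c\ge c_0(\epsilon)$.*

*(d) GAP$(1-\frac c{\ln n},\ 1-\frac1{320}c^{2/3})$, for $0<c\le1$.*

*If the system is accessible only through a maximum-weight oracle, each problem requires $2^{|E|^{\Omega(1)}}$ calls, even for randomized algorithms with bounded error.*

Robustness is computable in tractable classes, so the theorem gives the last column of the table. For the second row, take $k=\lceil\delta^{-1/2}\rceil$ in (b). For the first row, apply (a) with $\epsilon/2$ in place of $\epsilon$, which gives the following.

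**Corollary 4.2.** *The most robust independent set can be approximated within $n^{-1/3}$ in every tractable class. For every $\epsilon\in(0,\frac13)$, there is a tractable class in which approximation within $n^{-1/3+\epsilon}$ is NP-hard.*

The proof rests on lists of weight profiles in which every member is poor but the average is good. For a finite multiset $A$ of positive rationals, let $A(p)$ be the sum of its $\min\{p,|A|\}$ largest members.

Consider multisets $A_1,\dots,A_N$, each with at most $r$ members, in which the largest number occurring is 1. Let $b_p=\max_jA_j(p)$, and let $U$ be their union, with multiplicities added. We call the list an *$(\alpha,\rho)$-template of size $r$* if

- **(T1)** $U(Np)\ge\alpha Nb_p$ for every integer $p\ge1$;
- **(T2)** for each $j$, there is an integer $p\ge1$ with $A_j(p)\le\rho b_p$.

**Proposition 4.3.** *For every $\gamma\in(0,1)$, there are a constant $r_0$ and a tractable class with the following property. Suppose we are given a CNF formula $\psi$ with $m\ge2$ variables, a positive integer $L$, and an $(\alpha,\rho)$-template $A_1,\dots,A_N$ of size $r\ge\max\{r_0,m^{4/\gamma},N,L\}$, where $0<\alpha\le1$. In time polynomial in $r$ and the input length, we can construct a weighted member of the class such that*

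- *its rank satisfies $r^{\gamma/2}\le n\le NLr^{1+\gamma}$;*
- *$\alpha^*\ge\alpha-1/L$ if $\psi$ is satisfiable;*
- *$\alpha^*\le\rho+1/L$ otherwise.*

Section 6 proves this proposition and the oracle statement. In each construction below, one parameter tends to infinity while successive values of $r$ have bounded ratio. We can therefore meet the requirement on $r$ with $r$ polynomial in $m$.

### 4.1 NP-hardness when the promise is close to $\frac12$

For a large integer $D$, let $A_1=\{1\}$ and let $A_2$ consist of $r=D^2$ copies of $1/D$. Then $U(2p)\ge b_p$, $A_1(D^2)=b_{D^2}/D$, and $A_2(1)=b_1/D$. So this is a $(\frac12,\frac1D)$-template.

Apply Proposition 4.3 with $L=D$ and $\gamma=\epsilon$. The gap is $\frac12-\frac1D$ against $\frac2D$, and $n\le2D^{3+2\epsilon}$. Since $(3+2\epsilon)(\frac13-\epsilon)<1$, we have $2/D\le n^{-1/3+\epsilon}$ for large $D$. This proves (a).

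### 4.2 NP-hardness when $\delta\ln n$ is large

Here each $A_j$ omits one range of a slowly decreasing sequence. Let $k,y,N\ge2$ be integers, and put $\theta=1-1/k$. Define
$$F(0)=0,\qquad F(1)=1,\qquad F(i+1)=(1+\theta/i)F(i)\quad(i\ge1),$$
and interpolate linearly. The increments are $v_1=1$ and $v_{i+1}=\theta F(i)/i$. They decrease, because $F(i)/i$ does.

For $x\in(i,i+1)$ with $i\ge1$, we have $xF'(x)=\theta xF(i)/i\ge\theta F(x)$. Hence $F(x)/x^\theta$ is nondecreasing for $x\ge1$. Together with $\prod_{a<i}(1+\theta/a)\le\mathrm e^{\theta(1+\ln i)}$, this gives
$$i^\theta\le F(i)\le\mathrm e\,i^\theta,\qquad v_{i+1}\le\mathrm e\,i^{-1/k}.\tag{4}$$

Put $x_j=y^{kj}$ and $r=2k^2x_N$. Let $A_j$ consist of $v_1,\dots,v_r$, except for those $v_i$ with $x_{j-1}<i\le x_j$.

**Lemma 4.4.** *This is an $(\alpha,\rho)$-template with $\alpha=1-\frac1{k(N-1)+1}$ and $\rho=11y^{-\theta}$.*

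*Proof.* Let $\lambda=1-1/N$. We have $b_p\le F(\min\{p,r\})$, and $U$ contains at least $N-1$ copies of each $v_i$. For $p\le\lambda r$,
$$U(Np)\ge(N-1)F(p/\lambda)\ge N\lambda^{1/k}F(p)\ge\alpha NF(p),$$
since $\lambda^{-1/k}\le1+\frac1{k(N-1)}=1/\alpha$.

For $\lambda r<p\le r$, we have $p\ge k^2x_N$, and so $F(p)\ge kF(x_N)$. Taking all copies of $v_1,\dots,v_p$ gives
$$U(Np)\ge NF(p)-F(x_N)\ge\Big(1-\frac1{kN}\Big)NF(p)\ge\alpha NF(p).$$
The case $p>r$ follows from the case $p=r$. This proves (T1).

For (T2), take $p=yx_{j-1}$. By (4),
$$A_j(p)\le F(x_{j-1})+p\,v_{x_j+1}\le2\mathrm e\,y^{-\theta}p^\theta.$$
On the other hand, $b_p\ge\frac1N\sum_iA_i(p)\ge\lambda F(p)\ge p^\theta/2$, and $4\mathrm e<11$. □

For (b), take $N=k+1$ and $L=y$, and let $y\to\infty$. The gap is $1-\frac1{k^2+1}-\frac1y$ against $12y^{-\theta}$, and $n=O(y^{1+k(k+1)(1+\gamma)})$. For $k\ge2$,
$$\frac{\theta}{k^2+k+1}>\frac1{(k+2)^2},$$
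since this is equivalent to $2k^2-k-4>0$. A sufficiently small $\gamma$ therefore proves (b).

For (c), take $\gamma=\epsilon/4$, $k=\lceil1/\gamma\rceil$, $y=\lfloor\mathrm e^{c/(1+2\gamma)}\rfloor$ and $L=N^2$, and let $N\to\infty$. Then
$$1-\alpha+\frac1L=\frac{1+o(1)}{kN},\qquad\ln n\le(1+\gamma+o(1))\,kN\ln y.$$
For large $N$, satisfiable formulas thus give $\alpha^*\ge1-c/\ln n$. Unsatisfiable formulas give $\alpha^*\le12y^{-\theta}\le24\mathrm e^{-(1-3\gamma)c}$, which is at most $\mathrm e^{-(1-\epsilon)c}$ when $c$ is large.

### 4.3 NP-hardness when $\delta\ln n$ is small

Now each $A_j$ averages one range of a sequence. Fix an integer $k\ge1$ and let $N\ge5$. Put
$$z_0=k,\qquad z_j=z_{j-1}+2\lceil z_{j-1}/k\rceil,\qquad r=z_N^2.$$
Then $1+2/k\le z_j/z_{j-1}\le1+4/k$.

Let $A$ contain $2i-1$ copies of $1/(2i-1)$ for $i=1,\dots,z_N$. Thus $A(i^2)=i$ for these $i$, and $A(p)\le\sqrt p$ for all $p$. Sort $A$ in nonincreasing order, and obtain $A_j$ by replacing the members in positions $z_{j-1}^2+1,\dots,z_j^2$ by their mean.

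**Lemma 4.5.** *This is an $(\alpha,\rho)$-template with $\alpha=1-\frac4{k^2N}$ and $\rho=1-\frac1{2(k+1)^2}$.*

*Proof.* We have $A_j(p)\le A(p)$, with equality unless $z_{j-1}^2<p<z_j^2$. These ranges are disjoint, so $b_p=A(p)$.

Write $z_{j-1}=a-g$ and $z_j=a+g$. Then $a$ is an integer and $\frac1{k+1}\le\frac ga\le\frac2k$. In the $j$-th range,
$$A_j(p)=\frac{p+a^2-g^2}{2a}\ge\sqrt p\,\sqrt{1-g^2/a^2}\ge\Big(1-\frac4{k^2}\Big)A(p).$$
Hence $U(Np)\ge\sum_jA_j(p)\ge(N-4/k^2)b_p$, which is (T1). At $p=a^2$, the ratio $A_j(p)/b_p$ equals $1-g^2/(2a^2)$, which gives (T2). □

Take $\gamma=\frac15$ and $L=N^2$, and let $N\to\infty$. As $\ln r\le2\ln k+8N/k$, we have $\ln n\le(9.6+o(1))N/k$. For large $N$, we obtain the gap
$$1-\frac{40}{k^3\ln n}\qquad\text{against}\qquad1-\frac1{3(k+1)^2}.$$
With $k=\lceil(40/c)^{1/3}\rceil$, we have $3(k+1)^2\le27(40/c)^{2/3}<320c^{-2/3}$. This proves (d).

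## 5 Reweighting Algorithms and Bipartite Matchings

A *reweighting algorithm* chooses a strictly increasing $f:\mathbb R_+\to\mathbb R_+$ and outputs an *$f$-optimal* set, that is, an independent set $J$ maximizing $\sum_{e\in J}f(w(e))$. The choice of $f$ may depend on the instance in any way. This includes all $k$-th power algorithms.

### 5.1 General systems

**Proposition 5.1.** *There are systems of arbitrarily large rank $n$ with $\alpha^*\ge\frac13$ in which every output of every reweighting algorithm has robustness at most $\sqrt{3/n}$.*

*Proof.* For an integer $D\ge2$, let the maximal independent sets be three disjoint sets:

- $I_1$ has three elements of weight $D$;
- $I_2$ has $n=3D^2$ elements of weight 1;
- $I_0$ has one element of weight $D$ and $D^2$ elements of weight 1.

Then $I_0$ is $\frac13$-robust, while $I_1$ and $I_2$ have robustness at most $1/D$. The $f$-weight of $I_0$ is a third of the sum of those of $I_1$ and $I_2$. So every $f$-optimal set lies in $I_1$ or $I_2$. □

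Thus no reweighting algorithm achieves the ratio in Theorem 3.1(a). The bound in (c), however, can be achieved by one.

**Proposition 5.2.** *If $\alpha^*\ge1-\delta$ with $0<\delta<1$, then there is a strictly increasing convex $f$ such that every $f$-optimal set has robustness at least $1-25(\delta\ln n)^{2/3}$.*

*Proof.* We may assume $c=\delta\ln n\le\frac18$. Lemmas 3.2 and 3.3, with $\eta=c^{1/3}$, bound $1-\mathrm{rob}(J)$ by an expression $8\eta^2+\sum_t\lambda_tR_J(t)$. The sum is finite, and the coefficients $\lambda_t\ge0$ do not depend on $J$.

For a most robust set $M$, the expression is at most $25c^{2/3}$, because (3) also holds with $X=M$. It is minimized by the $f$-optimal sets for $f(x)=\sum_t\lambda_t(x-t)_+$. Adding a sufficiently small positive multiple of $x$ makes $f$ strictly increasing and creates no new optimal set. □

### 5.2 Negative results for bipartite matchings

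**Theorem 5.3.** *(a) For arbitrarily small $\delta>0$, there is a weighted bipartite graph with $O(\delta^{-2/3})$ edges and $\alpha^*\ge1-\delta$ in which every output of every reweighting algorithm has robustness at most $1-\delta^{2/3}/13$.*

*(b) Suppose that a polynomial-time algorithm finds a matching $M$ with $1-\mathrm{rob}(M)\le g\cdot(1-\alpha^*)$ in every bipartite graph with integer weights given in unary. If $g$ is constant, then $\mathrm P=\mathrm{NP}$. If $g=O((\log|E|)^{2-\epsilon})$ for some $\epsilon>0$, then $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$.*

Both parts use one construction, which refines the standard reduction from paths to perfect matchings (cf. [1]). Take an acyclic digraph with a source $s$, a sink $s'$ reachable from $s$, and positive integer arc costs $c_1,\dots,c_m$. For an $s$–$s'$ path $P$, let $\mathrm{cost}(P)=\max_ic_i(P)$. Let $C$ be a positive integer.

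We build a graph in which each vertex has a *level*. The weight of an edge is the mean of the levels of its ends.

1. Create $s^+$ and $s'^-$. For every other node $v$, create $v^-$ and $v^+$ and join them. All these vertices have level $C$.
2. For each arc $a=(u,v)$, choose a closed walk $\ell_0=C,\ell_1,\dots,\ell_h=C$ on $\{C,C+2,\dots,C+2m\}$ with steps $\pm2$, having exactly $2c_i(a)$ steps between $C+2i-2$ and $C+2i$. Join $u^+$ to $v^-$ by a path with new inner vertices, along which the levels are
$$\ell_0,\ \ell_1,\ell_1,\ \ell_2,\ell_2,\ \dots,\ \ell_{h-1},\ell_{h-1},\ \ell_h.$$
3. If there are now $2n_0$ vertices, add $n_0$ isolated edges whose ends have level $C+2m$. Put $Z=n_0(C+2m)$.

The paths in Step 2 have odd length, so the graph is bipartite. A perfect matching contains both end edges of such a path or neither. By acyclicity, the arcs of the first kind form an $s$–$s'$ path. This gives a bijection $P\mapsto M_P$ between $s$–$s'$ paths and perfect matchings.

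For a matching $M$, let $\mathrm{loss}(M)=\max_{p\ge0}(\mathrm{opt}_p-w(M_{(p)}))$.

**Lemma 5.4.** *We have $\mathrm{loss}(M_P)=\mathrm{cost}(P)$, and every non-perfect matching has loss at least $C$. Moreover, $1-\mathrm{rob}(M)\ge\mathrm{loss}(M)/(2Z)$ for every matching $M$, and $1-\mathrm{rob}(M_P)\le\mathrm{loss}(M_P)/Z$.*

*Proof.* By (1), $\mathrm{loss}(M)=\max_tR_M(t)$. Let $Y(t)=\frac12\sum_v(\mathrm{level}(v)-t)_+$. By convexity, $\nu\le Y$. The edges whose ends have equal levels form a matching that misses only $s^+$ and $s'^-$. Hence $\nu(t)=Y(t)$ for $t\ge C$.

An edge with levels $a-1$ and $a+1$ contributes $\frac12(1-|t-a|)_+$ less to $S_M(t)$ than its ends contribute to $Y(t)$. Therefore
$$S_{M_P}(t)=Y(t)-\sum_ic_i(P)\,\big(1-|t-(C+2i-1)|\big)_+.$$
At most one summand is nonzero at each $t$, and none is for $t\le C$. So $\mathrm{loss}(M_P)=\mathrm{cost}(P)$. A non-perfect matching misses at least two vertices, so it weighs at most $Y(0)-C=W-C$.

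Finally, $\mathrm{opt}_p\le2Z$ for all $p$. The matching $M_P$ is optimal for $p\le n_0$, and $\mathrm{opt}_p\ge Z$ for $p\ge n_0$. □

*Proof of Theorem 5.3.* (a) Take $m+1$ parallel arcs $a_0,\dots,a_m$ from $s$ to $s'$. Let $c_i(a_0)=2$ for all $i$. For $j\ge1$, let $c_j(a_j)=m+1$ and $c_i(a_j)=1$ for $i\ne j$. With $C=2m$, we have $n_0=4m^2+3m$ and $16m^3\le Z\le28m^3$.

Let $M_0,\dots,M_m$ be the corresponding perfect matchings. The number of edges of weight $C+2i-1$ in $M_P$ is $2c_i(P)$. All other vertices are matched within their levels. So the number of edges of each weight is an affine function of $(c_1(P),\dots,c_m(P))$. Hence, for every $f$, the $f$-weight of $M_0$ is the average of those of $M_1,\dots,M_m$.

Now lower by 1 the weight of the first edge on the path of $a_0$. This edge lies in $M_0$ and in no other $M_j$. Thus $M_0$ is not $f$-optimal for any strictly increasing $f$.

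Each loss changes by at most 1, and the last two inequalities of Lemma 5.4 remain valid. So $M_0$ is $(1-\delta)$-robust with $\delta=3/Z$. Every other matching $M$ has
$$1-\mathrm{rob}(M)\ge\frac m{2Z}\ge\frac{\delta^{2/3}}{2\cdot28^{1/3}\cdot3^{2/3}}\ge\frac{\delta^{2/3}}{13}.$$

(b) Consider minimizing $\mathrm{cost}(P)$ in series-parallel digraphs with 0/1 costs. Constant-factor approximation is NP-hard [12, proof of Theorem 1]. There is also no polynomial-time approximation within a small constant times $\log^2\sigma/(\log\log\sigma)^4$ on instances of size $\sigma$, unless $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$ [4, Theorem 1.4 and its construction].

Take such an instance, with $k$ nodes and costs $c_i'$. We may assume that its optimum is positive, since a path of cost zero is easy to find. Put $c_i=kc_i'+1$ and $C=k(k+1)$. Every $s$–$s'$ path then satisfies
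$$k\,\mathrm{cost}'(P)\le\mathrm{cost}(P)\le2k\,\mathrm{cost}'(P),\qquad\mathrm{cost}(P)\le C.$$
The size of the graph and its weights are polynomially bounded.

Let $M$ be the output of the algorithm. Choose $P$ with $M=M_P$ if $M$ is perfect, and choose any $P$ otherwise. In both cases, Lemma 5.4 gives
$$\mathrm{cost}(P)\le2Z(1-\mathrm{rob}(M))\le2Zg(1-\alpha^*)\le2g\min_Q\mathrm{cost}(Q).$$
Hence $P$ is a $4g$-approximation for the original costs. □

## 6 Proof of Proposition 4.3

We build a system whose ordinary independent sets follow the profiles $A_j$. Each satisfying assignment adds one more independent set, which follows the average profile. The main point is that maximum-weight independent sets remain exactly computable for *all* weight functions.

### 6.1 Reduction from SAT

Put
$$s=\lfloor r^\gamma/2\rfloor,\qquad K=NLs,\qquad h=\lceil r^{\gamma/2}\rceil,\qquad d=\lceil12/\gamma\rceil.$$
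Since $m\le r^{\gamma/4}$, a sufficiently large $r_0$ ensures
$$hdm\le s,\qquad h^{d+1}>r^6,\qquad Kr+s\le NLr^{1+\gamma}\le r^4.\tag{5}$$

Choose a prime $q$ with $r^6<q\le2r^6$, and let $\mathbb F=\mathbb F_q$. We use two algebraic facts. An irreducible polynomial $\pi\in\mathbb F[X]$ of degree $m$ can be found deterministically in time polynomial in $q$ and $m$ [18]. The roots of a nonzero univariate polynomial over the field $\mathbb F[X]/(\pi)$ can be found deterministically in time polynomial in $q$, $m$ and its degree [2].

Identify a truth assignment with the polynomial $z\in\mathbb F[X]$ of degree less than $m$ whose coefficients are its bits. Following [17], define
$$z^{[i]}=z^{h^i}\bmod\pi\qquad(i=0,\dots,d-1).$$

At most $r^2$ distinct numbers $v$ occur in the template. Let $a_j(v)$ be the multiplicity of $v$ in $A_j$. Choose disjoint sets $P_v\subseteq\mathbb F$ of size $Kr+s$, and subsets $P_v'\subseteq P_v$ of size $\frac KN\sum_ja_j(v)$. The ground set is
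$$E=\bigcup_vE_v,\qquad E_v=P_v\times\mathbb F^d,$$
and the elements of $E_v$ have weight $v$. For an assignment $z$, put
$$H_z=\Big\{\big(x,z^{[0]}(x),\dots,z^{[d-1]}(x)\big)\ \Big|\ x\in\bigcup_vP_v'\Big\}.$$

Call $I\subseteq E$ *ordinary of type $j$* if
$$\sum_v\big(|I\cap E_v|-Ka_j(v)\big)_+\le s.$$
The independent sets are the ordinary sets of all types, together with the subsets of $H_z$ for all $z$ satisfying $\psi$.

The system is described by $\psi$ and the data above. For fixed $\gamma$, this description is constructed in polynomial time. The rank lies between $s$ and $Kr+s$, so (5) gives the stated bounds on $n$.

### 6.2 Correctness

**Lemma 6.1.** *Given $u\in\mathbb Q_+^E$, one can compute in polynomial time, without using $\psi$, a list of fewer than $h^d$ assignments with the following property. For every $z$ outside the list, some ordinary set $I$ has $u(I)\ge u(H_z)$.*

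*Proof.* Let $T_v$ consist of $Kr+s$ elements of $E_v$ with the largest values of $u$, and let $\tau_v$ be the least of these values. The set $T=\bigcup_vT_v$ has at most $r^6$ elements.

Suppose that $|H_z\cap T|\le s$. Let $I_j$ consist of $H_z\cap T$ together with $Ka_j(v)$ elements of $T_v\setminus H_z$ for each $v$. It is ordinary of type $j$, and
$$\frac1N\sum_ju(I_j)\ge u(H_z\cap T)+\sum_v|P_v'|\,\tau_v\ge u(H_z).$$
So it suffices to list all $z$ with $|H_z\cap T|>s$. We use the interpolation argument of [8, 17].

Since $h^{d+1}>|T|$, linear algebra yields a nonzero polynomial $\Psi(X,Y_0,\dots,Y_{d-1})$ that vanishes on $T$ and has degree less than $h$ in each variable. Divide it by $\pi(X)$ as often as possible. It still vanishes on $T$, because $\pi$ has no root in $\mathbb F$.

If $|H_z\cap T|>s$, then $\Psi(X,z^{[0]}(X),\dots,z^{[d-1]}(X))$ has more than $s$ roots and degree less than $hdm\le s$. It is therefore zero. Reducing modulo $\pi$, we see that $z$ is a root of
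$$\Psi^*(Y)=\Psi\big(X,Y,Y^h,\dots,Y^{h^{d-1}}\big)\in\big(\mathbb F[X]/(\pi)\big)[Y].$$
Distinct monomials of $\Psi$ in $Y_0,\dots,Y_{d-1}$ give distinct powers of $Y$, and $\pi$ does not divide $\Psi$. Hence $\Psi^*\ne0$. Its degree is less than $h^d$, and we list those of its roots that are assignments. □

**Lemma 6.2.** *For fixed $\gamma$, the constructed systems form a tractable class.*

*Proof.* The ordinary sets of one type form a matroid, namely the union of a partition matroid and a uniform matroid. We optimize over each type greedily. We then compare the results with the sets $H_z$ for those $z$ in the list of Lemma 6.1 that satisfy $\psi$. The best of these sets is optimal. □

**Lemma 6.3.** *If $\psi$ is satisfiable, then $\alpha^*\ge\alpha-1/L$. Otherwise, $\alpha^*\le\rho+1/L$.*

*Proof.* Extend the notation $S_A(t)$ to multisets, and put
$$\nu_0(t)=\max_jS_{A_j}(t)=\max_{p\ge0}(b_p-pt).$$
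Since the largest number in the template is 1, we have $\nu_0(t)\ge(1-t)_+$. An ordinary set $I$ has $S_I(t)\le K\nu_0(t)+s(1-t)_+$, and $S_{H_z}=\frac KNS_U\le K\nu_0$. Therefore $\nu\le(K+s)\nu_0$.

Let $z$ satisfy $\psi$, and put $\alpha'=\alpha K/(K+s)\ge\alpha-1/L$. By (1) and (T1),
$$S_{H_z}(t)\ge\frac KN\max_{p\ge0}\big(U(Np)-Npt\big)\ge K\alpha\nu_0(t/\alpha)\ge\alpha'\nu(t/\alpha)\ge\alpha'\nu(t/\alpha').$$
So $H_z$ is $\alpha'$-robust by Lemma 2.1.

If $\psi$ is unsatisfiable, every independent set $I$ is ordinary of some type $j$. For the $p$ given by (T2),
$$w(I_{(Kp)})\le KA_j(p)+s\le K\rho b_p+s,\qquad\mathrm{opt}_{Kp}\ge Kb_p\ge K.$$
Hence $\mathrm{rob}(I)\le\rho+s/K\le\rho+1/L$. □

This proves Proposition 4.3.

For the oracle statement of Theorem 4.1, take $m=\lfloor r^{\gamma/4}\rfloor$. Compare the system with only ordinary sets to the system that also contains the subsets of $H_z$, for one uniformly random assignment $z$. Lemma 6.3 places them on opposite sides of the gap.

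Let the oracle return a fixed best ordinary set, unless $H_z$ is present and strictly better. Fix the random choices of an algorithm making at most $Q$ calls, and consider its run on the first system. By Lemma 6.1, its run on the second system is identical for all but at most $Qh^d$ values of $z$. Bounded error thus requires $Q=\Omega(2^m/h^d)$. Since $h^d$ and $|E|$ are polynomial in $r$, this is $2^{|E|^{\Omega(1)}}$. □

## 7 Concluding Remarks

For tractable systems, and assuming P ≠ NP, the approximation exponent of the best robustness is $1/3$. The guarantee of [6] for 1-robust sets begins to deteriorate at $\delta=\Theta(1/\log n)$.

For a constant $\delta\le\frac13$, the optimal exponent lies between $\delta/(1+3\sqrt\delta)^2$ and $\delta$, and we have not determined it exactly. We also leave open how the thresholds change if the oracle accepts a cardinality bound. Finally, Theorem 5.3(a) matches Proposition 5.2 up to a factor of $O(\log^{2/3}(1/\delta))$. It would be interesting to know whether the logarithm in that proposition can be removed for matchings and matroid intersections.
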